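\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{How much the vector-contraction inequality loses\\ on Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Frobenius ball of $K\times d$ matrices and $n\geq K$ standard Gaussian
inputs, the vector-contraction inequality bounds the Rademacher complexity of
a Lipschitz loss by a multiple of $\sqrt{nKd}$. It is shown that the correct
order, for the worst loss and the worst labels, is $\sqrt{n(K+d)}$, up to a
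power of $\ln K$. Upper and lower bounds which agree up to logarithms are given
for every covariance and for every linear class which is invariant under
rotations of the outputs. For mixtures of Gaussians the improvement fails.
\end{abstract}

\section{Introduction}

To bound the Rademacher complexity of a learning problem with several outputs
one usually begins by removing the loss function. The standard tool is the
following inequality of Maurer \cite{Maurer}.

\begin{theorem}
\label{Theorem Maurer}Let $\mathcal{F}$ be a class of functions
$f:\mathcal{X}\rightarrow\R^{K}$, let $x_{1},\dots,x_{n}\in\mathcal{X}$, and let
$h_{i}:\R^{K}\rightarrow\R$ be $1$-Lipschitz for the Euclidean norm. Then
\begin{equation*}
\E\sup_{f\in\mathcal{F}}\sum_{i}\epsilon_{i}h_{i}(f(x_{i}))
\leq\sqrt{2}\,\E\sup_{f\in\mathcal{F}}\sum_{i,k}\epsilon_{ik}f_{k}(x_{i}).
\end{equation*}
\end{theorem}

The $\epsilon_{i}$ and $\epsilon_{ik}$ always denote independent uniform signs.
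We ask how far this bound can be improved for linear classes when the
distribution of the inputs is given.

Let $\W$ be a bounded set of $K\times d$ matrices and $X$ a random vector in
$\R^{d}$. A \textit{label} is a random element $Y$ of any measurable space,
with any dependence on $X$. A \textit{loss} is a measurable real function
$h(y,u)$ which is $1$-Lipschitz in $u\in\R^{K}$, normalized by $h(y,0)=0$.
With iid copies $(X_{i},Y_{i})$ of $(X,Y)$ we put
\begin{equation*}
R_{n}(\W,X)=\sup_{Y,h}\,\E\sup_{W\in\W}\sum_{i=1}^{n}\epsilon_{i}h(Y_{i},WX_{i}).
\end{equation*}
No bound on the expected Rademacher complexity which uses only the Lipschitz
constant of the loss can be smaller than this. If
$\bar{R}_{n}=\E\sup_{W}\sum_{i,k}\epsilon_{ik}(WX_{i})_{k}$, then
\begin{equation}
K^{-1/2}\bar{R}_{n}\leq R_{n}(\W,X)\leq\sqrt{2}\,\bar{R}_{n}.  \label{eq range}
\end{equation}
The right inequality is Theorem \ref{Theorem Maurer}. For the left one take
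$h(y,u)=\langle y,u\rangle$ and an independent label, uniform on
$\{\pm K^{-1/2}\}^{K}$. So a factor of order $\sqrt{K}$ is the most that could
ever be gained.

The basic example is the unit ball $\B$ of the Frobenius norm. If $X$ is
centered with covariance $\Sigma$, Theorem \ref{Theorem Maurer} gives
\cite[Section 4.2]{Maurer}
\begin{equation}
R_{n}(\B,X)\leq\sqrt{2nK\tr\Sigma}.  \label{eq old}
\end{equation}
We will prove that for Gaussian $X$, and for all $n$, $K$, $d$ and $\Sigma$,
\begin{equation}
c\leq\frac{R_{n}(\B,X)}
{\sqrt{n\left(\tr\Sigma+\min\{n,K\}\Vert\Sigma\Vert_{\op}\right)}}
\leq C\ln^{3/2}(eK),  \label{eq new}
\end{equation}
where $c,C>0$ are universal. Thus the number of outputs multiplies only the
largest eigenvalue of the covariance. As soon as
$\tr\Sigma\geq K\Vert\Sigma\Vert_{\op}$, the whole factor $\sqrt{K}$ in
(\ref{eq old}) can be replaced by a power of $\ln K$, for every Lipschitz loss
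and all labels.

The upper bound in (\ref{eq new}) follows from an inequality for arbitrary sets
of matrices, in which the operator norm takes over the role of the Frobenius
norm. We also find the order of $R_{n}$, up to logarithms, for every class
which is invariant under rotations of the outputs. It is tempting to attribute
the gain to the smoothing effect of Gaussian noise, but the last section shows
that (\ref{eq old}) can be sharp for inputs which contain a constant proportion
of such noise. We do not determine the exact logarithmic factors, and we do not
know whether the upper bound holds for all sub-gaussian inputs.\bigskip

The factor $\sqrt{K}$ is known to be necessary for the worst input
distribution. Schliserman and Koren \cite{SK}, improving on Magen and Shamir
\cite{MS}, showed this up to logarithms for a convex loss and a Frobenius ball
around a reference matrix. Our nonlinear lower bounds use, as theirs do,
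Feldman's construction from nearly orthogonal vectors \cite{Feldman}. A better
dependence on $K$ has been obtained under the stronger assumption that the loss
is Lipschitz for the maximum norm \cite{Lei,FR}.

The closest result for Gaussian inputs is due to Montanari and Zhou \cite{MZ}.
For isotropic inputs, matrices with orthonormal rows, fixed $K$ and
$n/d\rightarrow\alpha$, they bound the Wasserstein distance of the empirical
law of the $WX_{i}$ from the Gaussian law by $C\sqrt{K/\alpha}$. This
corresponds to the trace term in (\ref{eq new}), and in that regime it has no
logarithm. They also allow labels which depend on a fixed number of linear
functionals of $X$. Bubeck and Sellke \cite{BS} use concentration of the inputs
to reduce the complexity of classes of Lipschitz functions. In our problem $K$
is unrestricted, and since the label is arbitrary, $h(Y,WX)$ has no regularity
at all as a function of $X$.

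We deal with this by randomizing $W$. The method is related to the fact that
most projections of a high-dimensional distribution look alike
\cite{DF,Reeves}, and to the decompositions of measures into well-spread pieces
in \cite{Klartag,Eldan}. The central estimate applies the rotation argument of
Maurey and Pisier \cite{Pisier} to a function whose values are probability
measures.

\section{The inequality for Gaussian inputs}

We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector, and
$\Vert\cdot\Vert_{F}$ and $\Vert\cdot\Vert_{\op}$ for the Frobenius and operator
norms of a matrix. Matrices carry the inner product
$\langle U,W\rangle=\tr U^{T}W$, and $\Gamma$ is a $K\times d$ matrix of
independent standard normal variables. The letters $c,C$ denote positive
universal constants which may change from line to line, and
\begin{equation*}
\Lambda=\ln(eK).
\end{equation*}

We call $X$ \textit{regular} if $\E X=0$ and $X$ is distributed as $\varphi(G)$,
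where $G$ is a standard Gaussian vector of some finite dimension and $\varphi$
is $1$-Lipschitz. Examples are the standard Gaussian vector and the uniform
distribution on $[-1,1]^{d}$. A linear transformation of the inputs can be
moved into the class, because $R_{n}(\W,AX)=R_{n}(\W A,X)$.

Talagrand's functional for the operator norm is
\begin{equation*}
\gamma_{2}(\W)=\inf\sup_{W\in\W}\sum_{j\geq0}2^{j/2}\diam_{\op}A_{j}(W).
\end{equation*}
The infimum is over increasing sequences of partitions $\mathcal{A}_{j}$ of $\W$
with $|\mathcal{A}_{0}|=1$ and $|\mathcal{A}_{j}|\leq2^{2^{j}}$, and $A_{j}(W)$
is the cell containing $W$. Our principal result is the following.

\begin{theorem}
\label{Theorem Main}Let $X$ be regular and let $\W$ have Frobenius diameter $D$.
Then for every $n$
\begin{equation*}
R_{n}(\W,X)\leq C\sqrt{n}\left(\gamma_{2}(\W)+\Lambda^{3/2}\sqrt{K}\,D\right).
\end{equation*}
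\end{theorem}

To give this the form of a contraction inequality define
\begin{equation*}
w(\W)=\sup_{\Vert Q\Vert_{F}\leq1}\E\sup_{W\in\W}\langle Q\Gamma,W\rangle,
\end{equation*}
where $Q$ ranges over $K\times K$ matrices. The multiplier
$(\epsilon_{i1},\dots,\epsilon_{iK})$ of Theorem \ref{Theorem Maurer} has a
covariance of trace $K$, while $w$ involves only covariances $QQ^{T}$ of trace
at most one. Theorem \ref{Theorem Main} and Lemma \ref{Lemma Linear} below give
the

\begin{corollary}
\label{Corollary Linear}Under the conditions of Theorem \ref{Theorem Main}
\begin{equation*}
R_{n}(\W,X)\leq C\Lambda^{3/2}\ln(eKd)\,\sqrt{n}\left(w(\W)+\sqrt{K}\,D\right).
\end{equation*}
\end{corollary}

Both terms are necessary, already for losses which are convex in $u$.

\begin{theorem}
\label{Theorem Lower}Let $X$ be standard Gaussian and let $\W$ have Frobenius
diameter $D$.

(i) If $n\geq K$, then $R_{n}(\W,X)\geq\sqrt{n/2}\;w(\W)$.

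(ii) If $O\W=\W$ for every orthogonal $K\times K$ matrix $O$, then for every $n$
\begin{equation*}
R_{n}(\W,X)\geq c\sqrt{n\min\{n,K\}}\,D.
\end{equation*}
\end{theorem}

For every class as in (ii), and $n\geq K$, the order of $R_{n}$ is therefore
$\sqrt{n}\,(w(\W)+\sqrt{K}D)$, up to logarithms. The invariance in (ii) passes
from $\W$ to $\W\Sigma^{1/2}$, so this settles the case of an arbitrary
covariance as well.

\section{Examples of linear classes}

In the two examples below the upper and lower bounds differ by at most
$C\Lambda^{3/2}$, a factor which depends on neither $n$ nor $d$.

\subsection{The Frobenius ball}

Let $X$ be centered Gaussian with covariance $\Sigma$. The class
$\B\Sigma^{1/2}$ has Frobenius diameter $2\Vert\Sigma\Vert_{\op}^{1/2}$. From
Theorem \ref{Theorem Main} and Lemma \ref{Lemma Ellipsoid} below we obtain
\begin{equation}
R_{n}(\B,X)\leq
C\sqrt{n\left(\Lambda\tr\Sigma+\Lambda^{3}K\Vert\Sigma\Vert_{\op}\right)}.
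\label{eq frobenius}
\end{equation}
If $n<K$, let $\mathbf{X}$ be the matrix with rows $X_{1},\dots,X_{n}$. By
Cauchy-Schwarz and Chevet's inequality (\ref{eq chevet}),
\begin{equation*}
R_{n}(\B,X)\leq\E\sup_{W\in\B}\sum_{i}\Vert WX_{i}\Vert
\leq\sqrt{n}\,\E\Vert\mathbf{X}\Vert_{\op}
\leq\sqrt{n\tr\Sigma}+n\Vert\Sigma\Vert_{\op}^{1/2}.
\end{equation*}
In the other direction, the loss $h(y,u)=u_{1}$ shows that
\begin{equation*}
R_{n}(\B,X)\geq\sqrt{n}\,\E\Vert X\Vert\geq\sqrt{(2/\pi)\,n\tr\Sigma},
\end{equation*}
and Theorem \ref{Theorem Lower} (ii) supplies the other term. This proves
(\ref{eq new}).

As an illustration take $\Sigma=I/d$, so that the inputs have length about one.
By symmetrization the expected uniform estimation error is at most $2R_{n}/n$.
To make it smaller than $\varepsilon$, the bound (\ref{eq old}) asks for a sample
size of order $K/\varepsilon^{2}$. By (\ref{eq frobenius}) the order
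$\Lambda^{3}(1+K/d)/\varepsilon^{2}$ suffices. The same is true for a ball around
any reference matrix, since the bound in Theorem \ref{Theorem Main} is
invariant under translations of $\W$.

\subsection{Constraints on the singular values}

Let $X$ be standard Gaussian, let $n\geq K$, and suppose that membership in $\W$
depends only on the singular values, as it does for the unit ball of a Schatten
norm. With $B=\sup_{W\in\W}\Vert W\Vert_{F}$ we claim that
\begin{equation*}
cB\sqrt{n(K+d)}\leq R_{n}(\W,X)\leq C\Lambda^{3/2}B\sqrt{n(K+d)}.
\end{equation*}
The upper bound follows from (\ref{eq frobenius}). For the lower bound it
suffices, by Theorem \ref{Theorem Lower}, to show that $w(\W)\geq cB\sqrt{d}$.

Let $0\neq W_{0}\in\W$ have singular values $s_{1}\geq\dots\geq s_{k}$, where
$k=\min\{K,d\}$. Let $Q$ be diagonal with entries $s_{l}/\Vert W_{0}\Vert_{F}$,
followed by zeros. Apply the Gram-Schmidt procedure to the first $k$ rows
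$\Gamma_{l}$ of $\Gamma$ to get orthonormal vectors $o_{l}$. The matrix with rows
$s_{l}o_{l}$, followed by zero rows, lies in $\W$. Hence
\begin{equation*}
w(\W)\geq\Vert W_{0}\Vert_{F}^{-1}\sum_{l}s_{l}^{2}\,
\E\langle\Gamma_{l},o_{l}\rangle
\geq c\Vert W_{0}\Vert_{F}^{-1}\sum_{l}s_{l}^{2}\sqrt{d-l+1}
\geq c\sqrt{d}\,\Vert W_{0}\Vert_{F},
\end{equation*}
because the indices $l\leq\lceil d/2\rceil$ carry at least half of
$\sum_{l}s_{l}^{2}$.

In particular the Frobenius ball is, up to $C\Lambda^{3/2}$, no more complex
than the much smaller unit ball of the trace norm.

\section{Bounding the complexity in the operator norm}

We use the following known results. Suppose that for every $j\geq0$ the set $\W$
is covered by $\exp(C2^{j})$ operator norm balls of radius $r_{j}$. Then
Dudley's bound reads
\begin{equation}
\gamma_{2}(\W)\leq C\Big(\diam_{\op}\W+\sum_{j}2^{j/2}r_{j}\Big).
\label{eq dudley}
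\end{equation}
If $\W$ is an ellipsoid, Talagrand's theorem on $2$-convex bodies improves this
to
\begin{equation}
\gamma_{2}(\W)\leq
C\Big(\diam_{\op}\W+\Big(\sum_{j}2^{j}r_{j}^{2}\Big)^{1/2}\Big).
\label{eq convex}
\end{equation}
See \cite[Section 4.1]{Talagrand} or \cite[Section 4]{vanHandel}, and
\cite[Theorem 1.3.5]{Chaining} for the equivalence of the usual definitions of
$\gamma_{2}$.

The next three inequalities are in \cite[Section 3.3]{LT}. By Sudakov's
inequality, a set $\U$ with $\E\sup_{U\in\U}\langle\Gamma,U\rangle\leq a$ is
covered by $\exp(Ca^{2}/\delta^{2})$ Frobenius balls of radius $\delta$. By the
dual Sudakov inequality, if a seminorm of $\Gamma$ has expectation at most $a$,
then $\B$ is covered by $\exp(Ca^{2}/\delta^{2})$ balls of radius $\delta$ in that
seminorm. Chevet's inequality, for a standard Gaussian matrix with $K$ rows,
gives
\begin{equation}
\E\Vert\Gamma A\Vert_{\op}\leq\Vert A\Vert_{F}+\sqrt{K}\Vert A\Vert_{\op}.
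\label{eq chevet}
\end{equation}
Finally, a $\delta$-separated subset of the unit ball of an $m$-dimensional
normed space has at most $(1+2/\delta)^{m}$ points. We refer to this as the
volume bound.

\subsection{Reduction to linear losses}

\begin{lemma}
\label{Lemma Linear}If $\W$ has Frobenius diameter $D$ and $w=w(\W)$, then
\begin{equation*}
\gamma_{2}(\W)\leq C\Lambda^{3/2}\ln(eKd)\,\big(w+\sqrt{K}D\big).
\end{equation*}
\end{lemma}

\begin{proof}
We first show that for every $\eta>0$ the set $\W$ is covered by
\begin{equation}
\exp\left(C\Lambda(w^{2}+KD^{2})/\eta^{2}\right)  \label{eq peel}
\end{equation}
operator norm balls of radius $3\Lambda\eta$. We may assume $\eta<D$. The
functional $w(\cdot)$ is monotone and translation invariant, and it does not
increase when a set is multiplied on the left by an orthogonal projection. Say
that a set $\U$ has \textit{order} $r$ if $w(\U)\leq w$ and
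$\Vert U\Vert_{F}\leq\eta\sqrt{r}$ for all $U\in\U$.

Let $\U$ have order $r$, where $1\leq r\leq K$ is an integer. The volume bound,
applied to $K\times r$ matrices with orthonormal columns, yields an
$r^{-1/2}$-net $\mathcal{P}$ of the orthogonal projections of rank $r$, in the
operator norm, with $\ln|\mathcal{P}|\leq CrK\Lambda$. If $P_{U}$ projects onto
the $r$ leading left singular vectors of $U\in\U$, then
$\Vert U-P_{U}U\Vert_{\op}\leq\eta$. Hence $\Vert U-PU\Vert_{\op}\leq2\eta$ for
some $P\in\mathcal{P}$. For each $P\in\mathcal{P}$ we have
$\E\sup_{U}\langle\Gamma,PU\rangle\leq\sqrt{r}\,w$, so $P\U$ is covered by
$\exp(Cw^{2}/\eta^{2})$ Frobenius balls of radius $\eta\sqrt{r}/2$. Thus $\U$
lies within operator distance $2\eta$ of a union of
$\exp(CrK\Lambda+Cw^{2}/\eta^{2})$ translates of sets of order $r/4$.

Let $r_{\ast}$ be the largest power of $4$ not exceeding
$\min\{K,4D^{2}/\eta^{2}\}$. If $r_{\ast}\geq D^{2}/\eta^{2}$, then $\W$ is a
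translate of a set of order $r_{\ast}$. Otherwise $r_{\ast}>K/4$, and since
$\E\sup_{W}\langle\Gamma,W\rangle\leq\sqrt{K}w$, the set $\W$ is a union of
$\exp(Cw^{2}/\eta^{2})$ such translates. Now apply the previous paragraph with
$r=r_{\ast},r_{\ast}/4,\dots,1$. There are at most $\Lambda$ steps, and the
values of $r$ sum to at most $CD^{2}/\eta^{2}$. This proves (\ref{eq peel}).

So in (\ref{eq dudley}) we can take
$r_{j}=3\Lambda^{3/2}2^{-j/2}(w^{2}+KD^{2})^{1/2}$. We use this up to
$j_{0}=\lceil\log_{2}(Kd)\rceil$. For $j>j_{0}$ the volume bound, applied inside
each ball of level $j_{0}$, permits $r_{j}=2^{j_{0}-j}r_{j_{0}}$. Summation
completes the proof.
\end{proof}

\subsection{Ellipsoids}

\begin{lemma}
\label{Lemma Ellipsoid}For every $d\times d$ matrix $A$
\begin{equation*}
\gamma_{2}(\B A)\leq
C\sqrt{\Lambda}\left(\Vert A\Vert_{F}+\sqrt{K}\Vert A\Vert_{\op}\right).
\end{equation*}
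\end{lemma}

\begin{proof}
We may take $A$ diagonal with entries $a_{1}\geq a_{2}\geq\dots\geq0$, and we set
$a_{i}=0$ for $i>d$. At level $j$ we split the columns into three groups and
cover the restriction of $\B A$ to each group by $\exp(C2^{j})$ balls. By
(\ref{eq convex}) it suffices to show that the radii used for each group satisfy
$\sum_{j}2^{j}r_{j}^{2}\leq C\Lambda(\Vert A\Vert_{F}^{2}+Ka_{1}^{2})$.

For the columns $i>2^{j}$ a single ball of radius $r_{j}=a_{2^{j}}$ is enough,
and $\sum_{j}2^{j}a_{2^{j}}^{2}\leq2\Vert A\Vert_{F}^{2}$.

For the columns $2^{j}/K^{2}<i\leq2^{j}$, let $\alpha_{j}$ be the sum and
$\beta_{j}$ the maximum of the corresponding $a_{i}^{2}$. The dual Sudakov
inequality and (\ref{eq chevet}) permit $2^{j}r_{j}^{2}=\alpha_{j}+K\beta_{j}$.
Each $i$ is in this group for at most $C\Lambda$ values of $j$, so
$\sum_{j}\alpha_{j}\leq C\Lambda\Vert A\Vert_{F}^{2}$. Also
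$\beta_{j}\leq\min\{a_{1}^{2},2^{-j}K^{2}\Vert A\Vert_{F}^{2}\}$. Splitting the
sum at $2^{j}=K^{3}$ gives
$\sum_{j}K\beta_{j}\leq C\Lambda Ka_{1}^{2}+2\Vert A\Vert_{F}^{2}$.

The columns $i\leq2^{j}/K^{2}$ form an ellipsoid of dimension at most $2^{j}/K$,
which we cover in the larger Frobenius norm. Its semiaxes are an initial
segment of the decreasing sequence $(b_{m})$ in which every $a_{i}$ is repeated
$K$ times. For each $l$ with $2^{l}\leq2^{j}/K$, cover its projection on the axes
$2^{l}\leq m<2^{l+1}$ by $(3\cdot2^{j-l})^{2^{l}}$ balls of radius
$2^{l-j}b_{2^{l}}$. The product of these covers has at most $\exp(C2^{j})$
members, and its radius satisfies
\begin{equation*}
\sum_{j}2^{j}r_{j}^{2}
\leq\sum_{l}4^{l}b_{2^{l}}^{2}\sum_{j:\,2^{j}\geq K2^{l}}2^{-j}
\leq\frac{4}{K}\sum_{m}b_{m}^{2}=4\Vert A\Vert_{F}^{2}.\qedhere
\end{equation*}
\end{proof}

\section{Proof of the upper bound}

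For a real or vector-valued random variable $\xi$ let
$\Vert\xi\Vert_{\psi}=\inf\{t>0:\E e^{\Vert\xi\Vert^{2}/t^{2}}\leq2\}$. This is a
norm, and a deterministic bound on it under a conditional distribution also
holds unconditionally. If $F$ is real and $a$-Lipschitz, then the Gaussian
Poincar\'{e} and concentration inequalities state that
\begin{equation}
\operatorname{Var}F(G)\leq a^{2}\quad\text{and}\quad
\Vert F(G)-\E F(G)\Vert_{\psi}\leq Ca.  \label{eq concentration}
\end{equation}
For regular $X$ and any matrix $U$ it follows that
\begin{equation}
\E\Vert UX\Vert^{2}\leq\Vert U\Vert_{F}^{2}\quad\text{and}\quad
\Vert UX\Vert_{\psi}\leq C\Vert U\Vert_{F}.  \label{eq regular}
\end{equation}

Throughout this section we fix a regular $X$, a label $Y$ and a loss $h$, and we
write $f_{W}=h(Y,WX)$. By enlarging the probability space we can assume that
$X=\varphi(G)$. We can also assume that $\varphi$ is smooth. Indeed, mollifying
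and recentering $\varphi$ preserves its Lipschitz constant and changes $X$, and
with it every $f_{W}$, by a uniformly small amount.

The first lemma finds a well-spread distribution on any finite set of matrices.

\begin{lemma}
\label{Lemma Tilt}Let $S$ be finite with Frobenius diameter at most $D$, and let
$\tau>0$. There is a probability $\rho$ on $S$, with mean $M$, such that

(i) $\rho(W)\leq e^{2D^{2}/\tau^{2}}/|S|$ for all $W\in S$.

(ii) If $\rho^{\prime}\leq e^{\kappa}\rho$ is a probability with mean
$M^{\prime}$, then $\Vert M^{\prime}-M\Vert_{F}^{2}\leq2\tau^{2}\kappa$.
\end{lemma}

\begin{proof}
After a translation $0\in S$. Let
$\Psi(A)=\ln\sum_{W\in S}e^{\langle A,W\rangle}$, let $A_{0}$ maximize
$\Psi(A)-\tau^{2}\Vert A\Vert_{F}^{2}/2$, and put
$\rho(W)=e^{\langle A_{0},W\rangle-\Psi(A_{0})}$. Then
$M=\nabla\Psi(A_{0})=\tau^{2}A_{0}$. So $\Vert A_{0}\Vert_{F}\leq D/\tau^{2}$,
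which gives (i). By maximality, for every $A$,
\begin{equation*}
\ln\sum_{W}\rho(W)e^{\langle A,W-M\rangle}
=\Psi(A_{0}+A)-\Psi(A_{0})-\tau^{2}\langle A,A_{0}\rangle
\leq\tau^{2}\Vert A\Vert_{F}^{2}/2.
\end{equation*}
Jensen's inequality for $\rho^{\prime}$ now yields
$\langle A,M^{\prime}-M\rangle\leq\kappa+\tau^{2}\Vert A\Vert_{F}^{2}/2$. The
choice $A=(M^{\prime}-M)/\tau^{2}$ gives (ii).
\end{proof}

The next lemma is the heart of the proof. When $W$ is drawn from such a
distribution, the matrix $W-M$ can be applied to an independent input without
much effect on the loss. The Lipschitz property alone would bound the effect by
the Frobenius diameter. We bound it by the diameter in the operator norm.

\begin{lemma}
\label{Lemma Key}Let $\eta>0$ and $r\geq1$, and let $S$ be finite with
$\diam_{\op}S\leq\eta$ and $\diam_{F}S\leq r\eta$. Take $\rho$ and $M$ from Lemma
\ref{Lemma Tilt} with $\tau=\eta/\sqrt{K\ln(er)}$. Let $W$ have distribution
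$\rho$, let $\tilde{X}$ be a copy of $X$, and let $W$, $\tilde{X}$ and $(G,Y)$ be
independent. Then, with a universal constant $C_{1}$,
\begin{equation*}
\left\Vert h(Y,WX)-h\big(Y,MX+(W-M)\tilde{X}\big)\right\Vert_{\psi}\leq C_{1}\eta.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\Delta=W-M$, so that $\Vert\Delta\Vert_{\op}\leq\eta$ and
$\Vert\Delta\Vert_{F}\leq r\eta$. Let $\sigma=\eta/\sqrt{K}$ and let $g$ be the
density of $N(0,\sigma^{2}I_{K})$. Take a copy $G^{\prime}$ of $G$ and standard
Gaussian vectors $Z,\tilde{Z}$ in $\R^{K}$, independent of each other and of
everything else. Define
\begin{equation*}
u_{0}=\Delta X+\sigma Z,\qquad v=\Delta\tilde{X}+\sigma\tilde{Z}.
\end{equation*}
By (\ref{eq regular}),
\begin{equation}
\Vert\sigma Z\Vert_{\psi}=\Vert\sigma\tilde{Z}\Vert_{\psi}\leq C\eta
\quad\text{and}\quad
\Vert u_{0}\Vert_{\psi}=\Vert v\Vert_{\psi}\leq Cr\eta.  \label{eq sizes}
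\end{equation}
For $0\leq\theta\leq\pi/2$ let $G_{\theta}=G\cos\theta+G^{\prime}\sin\theta$ and
$X_{\theta}=\varphi(G_{\theta})$. A dot denotes the derivative in $\theta$. For
each fixed $\theta$ the vectors $G_{\theta}$ and $\dot{G}_{\theta}$ are independent
and standard Gaussian. Let $\mathcal{G}$ be the sigma-algebra generated by $G$,
$Y$, $G^{\prime}$ and $\tilde{X}$.

\textit{Step 1: a coupling.} For $a,b\in\R^{K}$ define
\begin{align*}
p_{\theta}(a,b)&=\E_{\Delta}\left[g(a-\Delta X_{\theta})\,
g(b-\Delta\tilde{X})\right],\\
V_{\theta}(a,b)&=\E_{\Delta}\left[\Delta\,g(a-\Delta X_{\theta})\,
g(b-\Delta\tilde{X})\right]/p_{\theta}(a,b),
\end{align*}
where $\E_{\Delta}$ averages over $\Delta$ only. These random functions are
determined by $(G_{\theta},\tilde{X})$. They are smooth in $(\theta,a,b)$, and
$\Vert V_{\theta}\Vert_{\op}\leq\eta$. Differentiation gives the continuity
equation
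\begin{equation}
\partial_{\theta}p_{\theta}
+\operatorname{div}_{a}\big(p_{\theta}V_{\theta}\dot{X}_{\theta}\big)=0.
\label{eq continuity}
\end{equation}
Starting from $u_{0}$, let $u_{\theta}$ solve
\begin{equation*}
\dot{u}_{\theta}=V_{\theta}(u_{\theta},v)\dot{X}_{\theta}.
\end{equation*}
Given $\mathcal{G}$ and $v=b$, the vector field is smooth and bounded, so it
generates diffeomorphisms $\Phi_{\theta}$ of $\R^{K}$. By (\ref{eq continuity})
and Liouville's formula, the product
$p_{\theta}(\Phi_{\theta}(a),b)\det\Phi_{\theta}^{\prime}(a)$ is constant in
$\theta$. Given $\mathcal{G}$, the pair $(u_{0},v)$ has density $p_{0}$. By a
change of variables we conclude that
\begin{equation}
\text{given }\mathcal{G}\text{, the pair }(u_{\theta},v)
\text{ has density }p_{\theta}.  \label{eq law}
\end{equation}
This density depends only on $(G_{\theta},\tilde{X})$, and in the same way for
every $\theta$. Therefore the distribution of
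$(G_{\theta},\tilde{X},u_{\theta},v)$ does not depend on $\theta$, and this
quadruple is independent of $\dot{G}_{\theta}$.

\textit{Step 2: the coupling moves little.} The matrix $M+V_{0}(u_{0},v)$ is the
mean of a probability $\rho^{\prime}\leq e^{\kappa}\rho$, where
\begin{equation*}
\kappa=\ln\frac{g(0)^{2}}{p_{0}(u_{0},v)}\geq0.
\end{equation*}
If $q$ is the density of $N(0,r^{2}\sigma^{2}I_{2K})$, then
\begin{equation*}
\kappa=\ln\frac{q(u_{0},v)}{p_{0}(u_{0},v)}+2K\ln r
+\frac{K\left(\Vert u_{0}\Vert^{2}+\Vert v\Vert^{2}\right)}{2r^{2}\eta^{2}}.
\end{equation*}
The ratio $q(u_{0},v)/p_{0}(u_{0},v)$ has expectation one. So the square root of
the positive part of the first term has $\psi$-norm at most one. Together with
(\ref{eq sizes}) this gives $\Vert\sqrt{\kappa}\Vert_{\psi}\leq C\sqrt{K\ln(er)}$.
Lemma \ref{Lemma Tilt} (ii) and the choice of $\tau$ now imply
\begin{equation}
\big\Vert\,\Vert V_{\theta}(u_{\theta},v)\Vert_{F}\big\Vert_{\psi}\leq C\eta
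\label{eq posterior}
\end{equation}
for $\theta=0$, and by Step 1 for every $\theta$.

We have $\dot{u}_{\theta}=U\dot{G}_{\theta}$ with
$U=V_{\theta}(u_{\theta},v)\varphi^{\prime}(G_{\theta})$. This matrix is
independent of $\dot{G}_{\theta}$, and it satisfies $\Vert U\Vert_{\op}\leq\eta$
and $\Vert U\Vert_{F}\leq\Vert V_{\theta}(u_{\theta},v)\Vert_{F}$. Given $U$, the
variable $\Vert U\dot{G}_{\theta}\Vert$ is an $\eta$-Lipschitz function of
$\dot{G}_{\theta}$ with mean at most $\Vert U\Vert_{F}$. So
(\ref{eq concentration}) and (\ref{eq posterior}) give
$\Vert\dot{u}_{\theta}\Vert_{\psi}\leq C\eta$. Integrating over $\theta$,
\begin{equation}
\Vert u_{\pi/2}-u_{0}\Vert_{\psi}\leq C\eta.  \label{eq move}
\end{equation}

\textit{Step 3: concentration.} Let $H(a)=h(Y,MX+a)$. This is a $1$-Lipschitz
function determined by $(X,Y)$. The variable to be bounded is
$H(\Delta X)-H(\Delta\tilde{X})$. By (\ref{eq sizes}) and (\ref{eq move}) it
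differs from $H(u_{\pi/2})-H(v)$ by at most $C\eta$ in $\psi$-norm. By
(\ref{eq law}) the latter has the same distribution as
\begin{equation*}
H\big(\Delta\varphi(G^{\prime})+\sigma Z\big)
-H\big(\Delta\tilde{X}+\sigma\tilde{Z}\big).
\end{equation*}
Given $X$, $Y$ and $\Delta$, this is the difference of two independent copies of
a $\sqrt{2}\eta$-Lipschitz function of the Gaussian vector $(G^{\prime},Z)$. By
(\ref{eq concentration}) its $\psi$-norm is at most $C\eta$.
\end{proof}

After this replacement $W$ enters only through a vector in $\R^{K}$. This leads
to an entropy bound in which the input dimension does not appear.

\begin{proposition}
\label{Proposition Entropy}Let $\eta>0$ and $r\geq1$, and let $\U$ be finite with
$\diam_{\op}\U\leq\eta$ and $\diam_{F}\U\leq r\eta$. There is $S\subseteq\U$ with
$\ln|S|\leq5Kr^{2}\ln(er)$ such that for every $W\in\U$
\begin{equation*}
\min_{W^{\prime}\in S}\Vert f_{W}-f_{W^{\prime}}\Vert_{\psi}\leq C\eta.
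\end{equation*}
\end{proposition}

\begin{proof}
Let $S\subseteq\U$ be maximal with the property that
$\Vert f_{W}-f_{W^{\prime}}\Vert_{\psi}>(4C_{1}+2)\eta$ for distinct
$W,W^{\prime}\in S$. We only need to bound $|S|$. Apply Lemma \ref{Lemma Key} to
$S$, and let $\xi$ be the variable bounded there. By Markov's inequality and
(\ref{eq regular}), each of the events
\begin{equation*}
\E\left[e^{\xi^{2}/(C_{1}\eta)^{2}}\,\middle|\,W,\tilde{X}\right]\leq8
\qquad\text{and}\qquad\Vert(W-M)\tilde{X}\Vert\leq2r\eta
\end{equation*}
has probability at least $3/4$. On the first of them the conditional $\psi$-norm
of $\xi$ is at most $2C_{1}\eta$, by Jensen's inequality. So there is
$S^{\prime}\subseteq S$ with $\rho(S^{\prime})\geq1/2$ such that for every
$W\in S^{\prime}$ some fixed vector $b_{W}\in\R^{K}$ satisfies
\begin{equation*}
\Vert b_{W}\Vert\leq2r\eta\quad\text{and}\quad
\Vert f_{W}-h(Y,MX+b_{W})\Vert_{\psi}\leq2C_{1}\eta.
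\end{equation*}
For distinct $W,W^{\prime}\in S^{\prime}$ the triangle inequality gives
\begin{equation*}
2\eta<\Vert h(Y,MX+b_{W})-h(Y,MX+b_{W^{\prime}})\Vert_{\psi}
\leq2\Vert b_{W}-b_{W^{\prime}}\Vert.
\end{equation*}
By the volume bound $|S^{\prime}|\leq(5r)^{K}$. From Lemma \ref{Lemma Tilt} (i) we
get
\begin{equation*}
\frac{1}{2}\leq\rho(S^{\prime})\leq\frac{(5r)^{K}e^{2Kr^{2}\ln(er)}}{|S|},
\end{equation*}
and the claim follows by taking logarithms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Theorem Main}]
By separability and monotone convergence we may assume that $\W$ is finite. The
increments of the centered process $\sum_{i}\epsilon_{i}h(Y_{i},WX_{i})$ are sums
of independent symmetric variables, and so they have $\psi$-norm at most
$C\sqrt{n}\Vert f_{W}-f_{W^{\prime}}\Vert_{\psi}$. The generic chaining bound
\cite[Section 2.2]{Talagrand}, after a shift of the index, states that
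\begin{equation}
\E\sup_{W}\sum_{i}\epsilon_{i}h(Y_{i},WX_{i})\leq
C\sqrt{n}\,\sup_{W}\sum_{j\geq0}2^{j/2}
\min_{W^{\prime}\in T_{j}}\Vert f_{W}-f_{W^{\prime}}\Vert_{\psi}
\label{eq chaining}
\end{equation}
for any sets $T_{j}\subseteq\W$ with $|T_{0}|=1$ and $\ln|T_{j}|\leq6\cdot2^{j}$.

Take partitions $\mathcal{A}_{j}$ as in the definition of $\gamma_{2}$, and put
\begin{equation*}
\eta_{j}=
\begin{cases}
D\min\{1,\sqrt{K\Lambda/2^{j}}\} & \text{if }2^{j}\leq K^{2}\Lambda,\\
0 & \text{otherwise.}
\end{cases}
\end{equation*}
Consider a cell $A\in\mathcal{A}_{j}$ and let $\eta=\max\{\diam_{\op}A,\eta_{j}\}$.
If $\diam_{F}A\leq\eta$, we select a single point of $A$. This case always occurs
for $j=0$.

Otherwise $r=\diam_{F}A/\eta$ lies in $(1,\sqrt{K}]$, because
$\Vert\cdot\Vert_{F}\leq\sqrt{K}\Vert\cdot\Vert_{\op}$. Moreover
$Kr^{2}\Lambda\leq2^{j}$. This follows from $r^{2}\leq K$ if $2^{j}>K^{2}\Lambda$,
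and from $1<r\leq D/\eta_{j}$ if $2^{j}\leq K^{2}\Lambda$. In this case we select
the subset of $A$ given by Proposition \ref{Proposition Entropy}, which has at
most $\exp(5\cdot2^{j})$ points.

Let $T_{j}$ consist of the points selected from all cells of $\mathcal{A}_{j}$.
These sets have the required cardinalities. Using (\ref{eq regular}) in the
first case and the proposition in the second, we have
\begin{equation*}
\min_{W^{\prime}\in T_{j}}\Vert f_{W}-f_{W^{\prime}}\Vert_{\psi}
\leq C\left(\diam_{\op}A_{j}(W)+\eta_{j}\right).
\end{equation*}
There are at most $C\Lambda$ indices with $K\Lambda<2^{j}\leq K^{2}\Lambda$, so
$\sum_{j}2^{j/2}\eta_{j}\leq C\Lambda^{3/2}\sqrt{K}D$. Substitute in
(\ref{eq chaining}), and take the infimum over the partitions and the supremum
over $Y$ and $h$.
\end{proof}

\section{Proof of the lower bounds\label{Section Lower}}

We need two simple observations. First, H\"{o}lder's inequality gives, for
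$\xi\geq0$,
\begin{equation}
\E\sqrt{\xi}\geq(\E\xi)^{3/2}(\E\xi^{2})^{-1/2}.  \label{eq holder}
\end{equation}
Let $\zeta=\sum_{i=1}^{n}\epsilon_{i}1_{E_{i}}$, where the $E_{i}$ are independent
events of probability $p$, independent of the signs, and $np\geq1/8$. Then
$\E\zeta^{2}=np$ and $\E\zeta^{4}\leq11(np)^{2}$, so that
\begin{equation}
2\E\zeta_{+}=\E|\zeta|\geq\sqrt{np}/4.  \label{eq signs}
\end{equation}

Second, let $1\leq m\leq\max\{1,K/24\}$ be an integer. There are random
orthogonal $K\times K$ matrices $O_{s}$, indexed by $s\in\{0,1\}^{m}$, such that
every fixed $v\in\R^{K}$ satisfies, with probability at least $3/4$,
\begin{equation}
\langle O_{s}v,O_{t}v\rangle\leq\Vert v\Vert^{2}/2\quad\text{for all }s\neq t.
\label{eq separated}
\end{equation}
For $m=1$ take $\pm I$. Otherwise take independent Haar distributed matrices.
The standard estimate for spherical caps then bounds the probability of failure
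by $4^{m}e^{-K/8}\leq(4e^{-3})^{m}<1/4$.

\begin{proof}[Proof of Theorem \ref{Theorem Lower}]
(i) Let $\Vert Q\Vert_{F}\leq1$. By the singular value decomposition and the
rotation invariance of $\Gamma$ we may assume that the columns of $Q$ are
orthogonal. Then $\Vert Qs\Vert\leq1$ for every sign vector $s$. Take $Y=Qs$,
with $s$ uniform and independent of $X$, and $h(y,u)=\langle y,u\rangle$. We have
\begin{equation*}
\sum_{i}\epsilon_{i}h(Y_{i},WX_{i})=\langle Q\Xi\mathbf{X},W\rangle,
\end{equation*}
where $\Xi$ is a $K\times n$ matrix of independent signs and $\mathbf{X}$ has rows
$X_{i}$. Given $\Xi$, the matrix $\Xi\mathbf{X}$ is distributed as
$(\Xi\Xi^{T})^{1/2}\Gamma$. Invariance under signed permutations shows that
$\E(\Xi\Xi^{T})^{1/2}=aI$, where $a=\E\sqrt{\lambda}$ for a uniformly chosen
eigenvalue $\lambda$ of $\Xi\Xi^{T}$. Since $\E\lambda=n$ and
$\E\lambda^{2}=n^{2}+(K-1)n\leq2n^{2}$, inequality (\ref{eq holder}) gives
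$a\geq\sqrt{n/2}$. By Jensen's inequality in $\Xi$,
\begin{equation*}
R_{n}(\W,X)\geq\sqrt{n/2}\;\E\sup_{W}\langle Q\Gamma,W\rangle.
\end{equation*}

(ii) Let $0\neq W_{0}\in\W$, $B=\Vert W_{0}\Vert_{F}$ and
$m=\min\{n,\max\{1,\lfloor K/24\rfloor\}\}$. Since
$\E\Vert W_{0}X\Vert^{2}=B^{2}$ and $\E\Vert W_{0}X\Vert^{4}\leq3B^{4}$, the
Paley-Zygmund inequality gives $\Pr\{\Vert W_{0}X\Vert\geq B/2\}\geq3/16$. Let
$\mathcal{V}$ be the set of $v$ which satisfy (\ref{eq separated}) and
$\Vert v\Vert\geq B/2$. By Fubini's theorem we can fix the $O_{s}$ so that
$\Pr\{W_{0}X\in\mathcal{V}\}\geq1/8$.

The label is $Y=(J,W_{0}X)$, with $J$ uniform on $\{1,\dots,m\}$ and independent
of $X$. For $v\in\mathcal{V}$ define
\begin{equation*}
h((j,v),u)=\frac{B}{2}\max_{s:\,s_{j}=1}
\left(\frac{\langle O_{s}v,u\rangle}{\Vert v\Vert^{2}}-\frac{1}{2}\right)_{+},
\end{equation*}
and put $h=0$ for $v\notin\mathcal{V}$. This is a convex, $1$-Lipschitz loss. The
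matrices $O_{s}W_{0}$ belong to $\W$, and by (\ref{eq separated})
\begin{equation*}
h(Y,O_{s}W_{0}X)=\frac{B}{4}\,s_{J}\,1\{W_{0}X\in\mathcal{V}\}.
\end{equation*}
Let $\zeta_{j}=\sum_{i}\epsilon_{i}1\{J_{i}=j,\ W_{0}X_{i}\in\mathcal{V}\}$.
Maximizing over $s$ and using (\ref{eq signs}) we obtain
\begin{equation*}
R_{n}(\W,X)\geq\frac{B}{4}\sum_{j=1}^{m}\E(\zeta_{j})_{+}\geq cB\sqrt{nm}.
\end{equation*}
It remains to note that $m\geq\min\{n,K\}/48$ and that the supremum of $B$ is at
least $D/2$.
\end{proof}

\section{A negative result}

The Gaussian assumption in (\ref{eq new}) cannot be replaced by the presence of
Gaussian noise in the inputs. Let $e_{1},\dots,e_{d}$ be the canonical basis of
$\R^{d}$ and
\begin{equation*}
X=\omega\sqrt{d}\,e_{L}+G/10,
\end{equation*}
where $\omega$ is a uniform sign, $L$ is uniform on $\{1,\dots,d\}$, $G$ is standard
Gaussian, and the three are independent. The covariance of this mixture is
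$1.01\,I$. So the mean square distances between the maps $x\mapsto Wx$ are
proportional to those for standard Gaussian inputs. We show that nevertheless,
for all $n\geq Kd$,
\begin{equation}
R_{n}(\B,X)\geq c\sqrt{nKd}.  \label{eq mixture}
\end{equation}
The construction is a noisy variant of the one in \cite{SK}.

Let $m=\max\{1,\lfloor K/24\rfloor\}$. By (\ref{eq separated}) there are unit
vectors $z_{s}\in\R^{K}$, $s\in\{0,1\}^{m}$, with $\langle z_{s},z_{t}\rangle\leq1/2$
for $s\neq t$. Take the label $Y=(J,\omega)$, with an independent $J$ uniform on
$\{1,\dots,m\}$, and the loss
\begin{equation*}
h((j,\omega),u)=\max_{s:\,s_{j}=1}
\left(\omega\langle z_{s},u\rangle-1/2\right)_{+}.
\end{equation*}
For $\mathbf{s}=(s^{1},\dots,s^{d})$ let $W_{\mathbf{s}}\in\B$ have columns
$z_{s^{l}}/\sqrt{d}$, so that
$W_{\mathbf{s}}X=\omega z_{s^{L}}+W_{\mathbf{s}}G/10$. Since
$\E\Vert W_{\mathbf{s}}G\Vert\leq1$,
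\begin{equation*}
\left|\E\left[h(Y,W_{\mathbf{s}}X)\mid L=l,\ J=j\right]-s_{j}^{l}/2\right|\leq1/10.
\end{equation*}
Put $\zeta_{lj}=\sum_{i}\epsilon_{i}1\{L_{i}=l,\ J_{i}=j\}$ and choose
$s_{j}^{l}=1\{\zeta_{lj}>0\}$. This choice does not depend on the $G_{i}$ or the
$\omega_{i}$, so we can average over them first. With (\ref{eq signs}) we find
\begin{equation*}
R_{n}(\B,X)\geq\sum_{l,j}\E\left[\frac{(\zeta_{lj})_{+}}{2}
-\frac{|\zeta_{lj}|}{10}\right]
=\frac{3}{20}\sum_{l,j}\E|\zeta_{lj}|\geq\frac{3}{80}\sqrt{nmd},
\end{equation*}
which is (\ref{eq mixture}). For this input the bound (\ref{eq old}) is sharp up
to a constant, while for the Gaussian input with the same covariance it is too
large by a factor of at least $c\sqrt{\min\{K,d\}}/\Lambda^{3/2}$.

\end{document}
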